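# The Price of Dependent Errors in Constrained Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained online convex optimization with noisy feedback, each round yields an unbiased reading of the constraint value and an unbiased estimate of its gradient. Aggarwal (2026) allows the two errors to be dependent and shows that a signed budget can still be controlled at the optimal order. We ask what this dependence costs when every infeasible round is charged separately (hard violation). It changes the exponent of the noise level. With value noise of standard deviation $\sigma$, the least hard violation per round compatible with sublinear regret is of order $\sigma$ for independent errors and of order $\sqrt\sigma$ for dependent ones. On a ball of radius $R$ in dimension at least two, if the part of the gradient error explained by the value error has root mean square at most $\nu$, this least violation is exactly $\frac12\sqrt{\sigma^2+\sigma\nu R}$ over an explicit range of parameters. It is attained with $O(\sqrt T)$ regret and one projection per round. Knowing the law of the value error improves only the constant. For every symmetric law, Gaussian included, the answer as $\sigma\to0$ is $(1+o(1))\sqrt{\sigma\nu R/(2\pi)}$, and an optimal weight on the constraint gradient solves Stein's equation. These lower bounds use the model's adversary, who sees the current action. In high dimension a polynomial gap remains even for i.i.d. constraints and no losses. We also determine Aggarwal's three minimax values up to absolute constants, uniformly over $\sigma\in[0,1]$.

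## 1 Introduction

A learner in constrained online convex optimization (COCO) plays actions $x_t$ against convex losses $\ell_t$ and convex constraints $\gamma_t$. It competes with fixed actions that satisfy all the constraints. Aggarwal (2026) introduced a version in which $\gamma_t(x_t)$ and both gradients are seen through unbiased, finite-variance errors that may depend on one another. His algorithm, LEDGER, has $O(\sqrt T)$ regret and overspends by $O(\sqrt{T\log(eT)})$ on its worst interval. The matching lower bound uses exact gradients, so dependence does not affect this order.

For the hard violation $\sum_t[\gamma_t(x_t)]_+$, he proves a lower bound of order $\sigma T$ for $\sigma\le1$ and notes that its dependence on $\sigma$ might be improvable. For known Gaussian value noise his lower bound is slightly sublinear. Both arguments again use exact gradients.

One might expect $\sigma T$ to be the right answer, because a violation much larger than $\sigma$ is visible in a single reading. But the learner also has to find out which way to move. It needs the average gradient over the *infeasible* rounds, and it can select those rounds only by their noisy values. If the two errors are dependent, this selection biases the gradient. We determine how much violation the bias forces on every algorithm.

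**When the errors are dependent.** Dependence is the usual situation when a value and a gradient are computed from one sample. It also arises when one instrument is shared between two measurements. Suppose that the instrument reports the gradient with probability $\rho$ and the value otherwise. Each report is divided by its probability, and the missing report is set to zero. Both estimates are then unbiased.

Now take the decision set $[-1,1]$, independent uniform signs $S_t$, and the two environments
$$\gamma_t(x)=aS_t(1-x)\qquad\text{and}\qquad\gamma_t(x)=aS_t(1+x).$$
The always-feasible action is $1$ in the first and $-1$ in the second. At $x=0$ the environments differ only in the sign of the *product* of value and gradient, which the instrument never reveals. With $\rho=a^2$, the gradient estimate at $0$ has second moment $1$, and the value error has standard deviation about $a^2$. So violations of size $a\approx\sqrt\sigma$ are plainly visible, while their direction stays hidden.

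**Contributions.** Let $G$ bound the root mean square of the gradient estimates. The parameter $\nu\in[0,G]$, defined in (2), measures dependence. Independent errors have $\nu=0$, and $\nu=G$ imposes no restriction. The *floor* is the least worst-case hard violation per round that is compatible with sublinear regret.

1. **The exact floor.** On a ball of radius $R$ in dimension $d\ge2$, the floor equals $\frac12\sqrt{\sigma^2+\sigma\nu R}$ whenever $\sigma+2\nu R\le GR$ (Theorems 3.3 and 4.2). With unrestricted dependence it is $(\frac12+o(1))\sqrt{\sigma GR}$ as $\sigma\to0$, in every dimension.

2. **A Gaussian limit when the noise law is known.** For any known symmetric law of the value error, the floor is asymptotically the mean positive part of an $N(0,\sigma\nu R)$ variable. The analogous statement holds for every convex, nondecreasing, Lipschitz penalty (Theorems 3.4 and 4.3). With Gaussian value noise, any $\nu>0$ rules out sublinear regret together with sublinear hard violation.

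3. **Minimax values uniformly in the noise level.** On Aggarwal's class, the minimax value of the larger of regret and violation is $\Theta(\sqrt\sigma\,T+\sqrt{T\log T})$ for hard violation. It is $\Theta(\sqrt{T\log T})$ for budget and terminal violation. The constants are absolute for $0\le\sigma\le1$ (Corollary 4.5). This also answers his question of whether the logarithm is needed as $\sigma\to0$.

4. **The role of the adversary.** In fixed dimension, if the adversary cannot see the current action, random exploration brings the floor down to at most $\sigma/2$ (Proposition 4.6). In dimension of order $\sqrt T$, dependence can raise the hard violation from $O(\sqrt{T\log T})$ to $\Omega(T^{5/8})$ even for i.i.d. constraints (Proposition 3.5).

| Value error | Dependence | Hard violation per round |
|---|---|---|
| Variance at most $\sigma^2$ (Aggarwal, 2026) | any | $\Omega(\sigma)$ |
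| Known Gaussian (Aggarwal, 2026) | any | $\Omega(\sigma(\log\log T/\log T)^2)$ |
| Variance at most $\sigma^2$; $d\ge2$, $\sigma+2\nu R\le GR$ | $\nu$ | exactly $\frac12\sqrt{\sigma^2+\sigma\nu R}$ |
| Variance at most $\sigma^2$ | $0<\nu\le G$ | $(1+o(1))\frac12\sqrt{\sigma\nu R}$ |
| Known symmetric law | $0<\nu\le G$ | $(1+o(1))\sqrt{\sigma\nu R/(2\pi)}$ |

**Table 1. Hard violation under a regret guarantee.** Rows 1 and 2 are lower bounds for learners with $O(\sqrt T)$ regret, for unit problem bounds and $\sigma\le1$. Rows 3–5 give the floor (Corollary 4.4), and $o(1)$ refers to $\sigma\to0$.

**Technical approach.** The lower bounds use environments that generate the same observations but have opposite feasible actions. Small regret against both actions keeps the learner near their midpoint, where the constraints are violated.

The upper bounds weight the constraint gradient by a slowly varying function of the observed value. A weight that changes over a range $b$ tolerates violations of order $b$ and suffers a bias of order $(\sigma^2+\sigma\nu R)/b$. Balancing the two gives the square root. A small pull toward the center of the ball gives the exact constant. The modified feedback is unbiased for a surrogate constraint, which we pass to LEDGER.

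**Related work.** The closest work is Aggarwal (2026). From it we take the model, the subroutine LEDGER, and the idea of disguising a random shift of the constraint as noise. Long-term constraints go back to Mahdavi et al. (2012). Sinha and Vaze (2024), Yu et al. (2026), and Balasundaram et al. (2026) bound hard violation under exact feedback, where the present question does not arise.

The bias of a product of two estimates from one sample is known in reinforcement learning as the double-sampling problem (Baird, 1995). Sutton and Barto (2018, Sec. 11.6) give related non-identifiability examples. Stochastic compositional optimization avoids the bias by averaging or resampling a fixed inner function (Wang et al., 2017; Zhang and Lan, 2020; Yang et al., 2022). That remedy is unavailable when each constraint is seen once.

Several tools below are classical. We use Stein's equation (Stein, 1972) with its semigroup solution (Barbour, 1990), and the acceptance rule of Metropolis et al. (1953). The quadratic bound on a positive part is in the manner of Scarf (1958). The coordinatewise information bound in Proposition 3.5 follows the approach of Shamir (2013) to derivative-free optimization.

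## 2 Setting

We use the model of Aggarwal (2026), with one constant $G$ for both his Lipschitz bound and his second-moment bound. The decision set $\mathcal K\subset\mathbb R^d$ is compact and convex and lies in the Euclidean ball of radius $R$ about the origin. After the learner plays $x_t$, the adversary picks $\ell_t$ and $\gamma_t$, convex and $G$-Lipschitz on a neighborhood of $\mathcal K$. Its choice may depend on the past and on $x_t$.

Write $v_t=\gamma_t(x_t)$, and let $p_t\in\partial\ell_t(x_t)$ and $q_t\in\partial\gamma_t(x_t)$. The $\sigma$-field $\mathcal F_t$ contains everything that precedes the round-$t$ feedback, including these quantities, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. All objects are assumed measurable. The learner receives $\tilde p_t$, $\tilde q_t=q_t+\xi_t$, and $\tilde v_t=v_t+\varepsilon_t$, where
$$
\begin{gathered}
\mathbb E_t\tilde p_t=p_t,\qquad\mathbb E_t\xi_t=0,\qquad\mathbb E_t\varepsilon_t=0,\\
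\mathbb E_t\|\tilde p_t\|^2\le G^2,\qquad\mathbb E_t\|\tilde q_t\|^2\le G^2,\qquad\mathbb E_t\varepsilon_t^2\le\sigma^2.
\end{gathered}\tag{1}
$$

**Measuring dependence.** We add a known parameter $\nu\in[0,G]$ and require
$$
\mathbb E_t\big\|\mathbb E[\xi_t\mid\mathcal F_t,\varepsilon_t]\big\|^2\le\nu^2.\tag{2}
$$
If $\xi_t$ and $\varepsilon_t$ are conditionally independent, then (2) holds with $\nu=0$, whatever the size of $\xi_t$. By Jensen's inequality, (2) also holds whenever $\mathbb E_t\|\xi_t\|^2\le\nu^2$. Thus $\nu=G$ is the original model.

**Comparators and metrics.** A comparator is a random point $U\in\mathcal K$, possibly chosen in hindsight, with $\gamma_t(U)\le0$ for all $t\le T$ almost surely. We consider only instances that have one. Regret and the hard, budget, and terminal violations are
$$
\mathrm{Reg}_T(U)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(U)\big),\qquad
\mathrm{ICV}_T=\sum_{t=1}^T[v_t]_+,
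$$
$$
\mathrm{WCV}_T=\max_J\sum_{t\in J}v_t,\qquad
\mathrm{CCV}_T=\Big[\sum_{t=1}^Tv_t\Big]_+.
$$
Here $J$ ranges over intervals of rounds, including the empty one, so $\mathrm{CCV}_T\le\mathrm{WCV}_T\le\mathrm{ICV}_T$.

Let $\mathfrak C(\sigma,\nu)$ be the class of instances that satisfy (1) and (2) with $\mathcal K$ equal to the whole ball. For a symmetric random variable $W$ with $\mathbb EW^2=1$, let $\mathfrak C^W(\sigma,\nu)$ be the subclass in which $\varepsilon_t$ has the law of $\sigma W$ given $\mathcal F_t$.

A *penalty* is a convex, nondecreasing, $1$-Lipschitz function $f:\mathbb R\to[0,\infty)$. Its *floor* on a class $\mathfrak C$ is
$$
\mathrm{Fl}(\mathfrak C;f)=\inf\ \limsup_{T\to\infty}\ \sup_{I\in\mathfrak C}\ \frac1T\,\mathbb E_I\sum_{t=1}^Tf(v_t).
$$
The infimum is over sequences of learners, one per horizon, whose expected regret is at most $o(T)$ uniformly over instances and comparators. We omit $f$ when $f=[\,\cdot\,]_+$. Throughout, $f_a(y)=af(y/a)$, $Z$ is standard normal, and $e_1,e_2$ are coordinate vectors.

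**The subroutine.** We use the following result as a black box.

**Theorem 2.1** (Aggarwal, 2026, Theorem 4.1). *Assume (1) and that a comparator exists. Given $T$, $\mathcal K$, $G$, $\sigma$, and a bound $D$ on the diameter of $\mathcal K$, LEDGER makes one projection onto $\mathcal K$ per round. For every comparator $U$ it satisfies*
$$\mathbb E\,\mathrm{Reg}_T(U)\le C\sqrt T,\qquad\mathbb E\,\mathrm{WCV}_T\le C\sqrt{T\log(eT)}.$$
*The constant $C$ depends only on $(DG,\sigma)$ and is bounded when these are bounded.*

## 3 Statistical limits with dependent errors

In this section $\mathcal R_T$ denotes a bound on a learner's expected regret that holds for all instances and comparators in the class under discussion.

### 3.1 From one round to $T$ rounds

A *round law* is a joint law $P$ of $(v,q,\tilde v,\tilde q)$, with $v$ bounded, that satisfies the constraint-feedback conditions in (1) and (2) conditionally on $(v,q)$. In particular $\|q\|\le G$. It *admits* $u$ if $v+\langle q,u\rangle\le0$ almost surely. Its *visible part* $P^{\rm vis}$ is the law of $(\tilde v,\tilde q)$.

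**Lemma 3.1** (Reduction to three round laws). *Let $P_+,P_-,P_0$ be round laws that admit points $u,-u,u_0$ of the ball, respectively, and let $\|q\|\le g$ under all three. Suppose that for some $\tau\in[0,1)$ and some Borel set $\mathcal E$,*
$$P_0^{\rm vis}(\mathcal E)=1,\qquad P_\pm^{\rm vis}(\,\cdot\cap\mathcal E)=(1-\tau)P_0^{\rm vis}.$$
*Then there are instances $I_+,I_-,I_0\in\mathfrak C(\sigma,\nu)$ with the following property. Every learner with expected regret at most $\mathcal R_T$ in $I_+$ and $I_-$ satisfies, for every $1$-Lipschitz $f$,*
$$
\mathbb E_{I_0}\sum_{t=1}^Tf(v_t)\ \ge\ T\,\mathbb E_{P_0}f(v)-\frac{g\,\mathcal R_T}{G(1-\tau)^T}.\tag{3}
$$
*All functions in these instances are affine, and $|\gamma_t|\le\operatorname{ess\,sup}|v|+3gR$ on the ball.*

The proof is in Appendix A.1. Except in Section 3.3, the three visible parts coincide, so $\tau=0$ and $\mathcal E$ is the whole space. The instances then have the same value-error laws as the round laws.

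### 3.2 Hard violation

The shared instrument of Section 1 gives a bound in every dimension. Set
$$
a_0=\min\{\sigma,GR\},\qquad
a_1=\Big(\sigma\min\Big\{\nu R,\ \tfrac12\big(\sqrt{\sigma^2+4G^2R^2}-\sigma\big)\Big\}\Big)^{1/2}.
$$

**Proposition 3.2** (Square-root lower bound). *Let $d\ge1$ and $0<a\le\max\{a_0,a_1\}$. For every learner, some instance in $\mathfrak C(\sigma,\nu)$ has*
$$
\mathbb E\,\mathrm{ICV}_T\ge a\Big(\frac T2-\frac{\mathcal R_T}{GR}\Big).\tag{4}
$$
*Only instances with $|\gamma_t|\le4a$ are needed.*

The proof is in Appendix A.2. The case $a\le a_0$ adapts the random shift of Aggarwal (2026, Proposition 3.1), which hides whether a violation occurred. The case $a\le a_1$ hides its direction. With a second coordinate the two obstructions combine, and their squares add.

**Theorem 3.3** (Exact lower bound). *Let $d\ge2$, $\sigma>0$, and $\sigma+2\nu R\le GR$. For every $T$ and every learner, some instance in $\mathfrak C(\sigma,\nu)$ has*
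$$\mathbb E\,\mathrm{ICV}_T\ge\frac T2\sqrt{\sigma^2+\sigma\nu R}-\mathcal R_T.$$

The proof is in Appendix A.3.

So far the law of the value error has been chosen together with the constraint. The square root survives when that law is fixed and disclosed.

**Theorem 3.4** (Lower bound for a known noise law). *Fix $d\ge1$, $W$, $0<\nu\le G$, and a penalty $f$. With $a=\sqrt{\sigma\nu R}$,*
$$\liminf_{\sigma\to0}\ a^{-1}\,\mathrm{Fl}\big(\mathfrak C^W(\sigma,\nu);f_a\big)\ge\mathbb Ef(Z).$$
*If $W$ is Gaussian, then $\mathrm{Fl}(\mathfrak C^W(\sigma,\nu))>0$ for every $\sigma>0$.*

The proof is in Appendix A.4. It pairs the two true values $\tilde v-\varepsilon$ and $\tilde v+\varepsilon$ that could have produced a reading $\tilde v$, and gives them opposite gradient reports. An acceptance rule makes the two cases equally likely, so the report is exactly symmetric given $\tilde v$. Given the true value, however, its mean is approximately proportional to the logarithmic derivative of the density of $v$. Feasibility calls for a mean that is linear in $v$, which leads to the Gaussian density.

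The instances of Lemma 3.1 depend on $x_t$. For a deterministic learner this is ordinary dependence on the past. In high dimension, the constraints can be drawn in advance even against a randomized learner.

**Proposition 3.5** (I.i.d. constraints). *Let $R=G=1$, $d=\lceil32\sqrt T\rceil$, and $0<\sigma\le\nu\le T^{-1/4}$. For every learner, some instance in $\mathfrak C(\sigma,\nu)$ has*
$$\mathbb E\,\mathrm{ICV}_T\ge\sqrt{\sigma\nu}\,T/130.$$
*In this instance the losses are zero, the constraints are affine, i.i.d., and drawn before play, and the value errors are i.i.d. $N(0,\sigma^2)$.*

The proof is in Appendix A.5. For $\sigma=T^{-1/2}$ and $\nu=T^{-1/4}$ the bound is of order $T^{5/8}$. With the same $\sigma$ and independent errors, Theorem 4.2 gives $O(\sqrt{T\log(eT)})$ in every dimension.

### 3.3 Exact values

The preceding bounds vanish with $\sigma$. Gradient noise alone accounts for the remaining term in the minimax rate.

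**Proposition 3.6** (The logarithm at $\sigma=0$). *Let $T\ge2$. If $\mathcal R_T\le\frac12GR\,T^{3/4}$ on $\mathfrak C(0,0)$, then some instance of that class has*
$$\mathbb E\,\mathrm{CCV}_T\ge\tfrac1{12}GR\sqrt{T\log T}.$$
*Only instances with $|\gamma_t|\le GR$ are needed.*

The proof is in Appendix A.6.

## 4 Achievable guarantees with soft weights

### 4.1 A surrogate constraint with a pull toward the center

The algorithm is specified by a penalty $F$, a measurable weight $H:\mathbb R\to[0,1]$, a measurable pull $k:\mathbb R\to[0,\bar k]$, and an allowance $c$.

> **Algorithm 1: softly weighted feedback.**
> Start LEDGER on $\mathcal K$ with diameter bound $2R$, gradient bound $G+\bar k/R$, and noise bound $\sigma$. For $t=1,\dots,T$:
> 1. Play its action $x_t$ and observe $(\tilde p_t,\tilde q_t,\tilde v_t)$.
> 2. Set $\hat q_t=H(\tilde v_t)\tilde q_t+k(\tilde v_t)x_t/R^2$ and $\hat v_t=F(\tilde v_t)-c$.
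> 3. Give it the feedback $(\tilde p_t,\hat q_t,\hat v_t)$.

Two scalar conditions make the method work. For every $v\in\mathbb R$ and every permitted law of the value error $\varepsilon$, we require
$$
\nu R\,\Big(\mathbb E\big(H(v+\varepsilon)-H(v)\big)^2\Big)^{1/2}\le\mathbb Ek(v+\varepsilon),\tag{5}
$$
$$
\mathbb E\big[F(v+\varepsilon)-vH(v+\varepsilon)+k(v+\varepsilon)\big]\le c.\tag{6}
$$
Condition (5) says that the pull covers the selection bias. Condition (6) says that the allowance covers both the pull and the violation that the weight misses.

**Lemma 4.1** (Surrogate guarantee). *Under (1), (2), (5), and (6), Algorithm 1 satisfies, for every comparator $U$,*
$$
\mathbb E\,\mathrm{Reg}_T(U)\le C\sqrt T,\qquad
\mathbb E\max_J\sum_{t\in J}\big(F(v_t)-c\big)\le C\sqrt{T\log(eT)},
$$
*where $C$ is bounded when $GR$, $\bar k$, and $\sigma$ are bounded.*

The proof is in Appendix B.1. The bias acts along $x_t-U$, whose length can be $2R$. The pull reduces the length that must be paid for to $R$.

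### 4.2 Square-root regret at the floor

**Theorem 4.2** (Unknown noise law). *Assume (1) and (2), and let $b=\sqrt{\sigma^2+\sigma\nu R}$. For $\sigma>0$, run Algorithm 1 with*
$$
F(y)=[y]_+,\qquad H(y)=\min\Big\{1,\Big[\frac12+\frac y{4b}\Big]_+\Big\},\qquad
k\equiv\frac{\sigma\nu R}{4b},\qquad c=\frac b2.
$$
*For $\sigma=0$, use the same $F$ with $H(y)=\mathbf 1\{y>0\}$ and $k=c=0$. Then, for every comparator $U$,*
$$
\mathbb E\,\mathrm{Reg}_T(U)\le C\sqrt T,\qquad
\mathbb E\,\mathrm{ICV}_T\le\frac T2\sqrt{\sigma^2+\sigma\nu R}+C\sqrt{T\log(eT)}.
$$
*The constant $C$ does not depend on $d$ and is bounded when $GR$ and $\sigma$ are bounded.*

*Proof.* For $\sigma=0$, both sides of (5) and (6) vanish. Let $\sigma>0$. Since $H$ is $1/(4b)$-Lipschitz, (5) holds. The function $[y]_+-yH(y)$ equals $|y|/2-y^2/(4b)$ for $|y|\le2b$ and is zero elsewhere, so it is at most $b/4$. Moreover,
$$\mathbb E[\varepsilon H(v+\varepsilon)]=\mathbb E\big[\varepsilon\big(H(v+\varepsilon)-H(v)\big)\big]\le\frac{\sigma^2}{4b}.$$
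Writing $v=(v+\varepsilon)-\varepsilon$, the left side of (6) is therefore at most
$$\frac b4+\frac{\sigma^2}{4b}+\frac{\sigma\nu R}{4b}=\frac b2.$$
Finally, $\bar k\le GR/4$ because $b\ge\sigma$. Lemma 4.1 gives the claim. ∎

When the shape of the noise is fixed and $\sigma$ is small, the bias at $v$ is governed by the local slope $H'(v)$. After rescaling by $\sqrt{\sigma\nu R}$, equality in (5) and (6) suggests the equation $zh(z)-h'(z)=f(z)-c$. This is Stein's equation for the normal law, with $c=\mathbb Ef(Z)$.

**Theorem 4.3** (Known noise law). *Fix $d\ge1$, $W$, $0<\nu\le G$, and a penalty $f$. With $a=\sqrt{\sigma\nu R}$,*
$$\limsup_{\sigma\to0}\ a^{-1}\,\mathrm{Fl}\big(\mathfrak C^W(\sigma,\nu);f_a\big)\le\mathbb Ef(Z).$$
*The bound is achieved by versions of Algorithm 1, which have $O(\sqrt T)$ regret.*

The proof is in Appendix B.2.

### 4.3 Consequences for the minimax values

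**Corollary 4.4** (The floor).

1. *If $d\ge2$ and $\sigma+2\nu R\le GR$, or if $d\ge1$, $\nu=0$, and $\sigma\le GR$, then*
$$\mathrm{Fl}(\mathfrak C(\sigma,\nu))=\tfrac12\sqrt{\sigma^2+\sigma\nu R}.$$
2. *For fixed $d\ge1$, $0<\nu\le G$, and $W$, as $\sigma\to0$,*
$$
\mathrm{Fl}(\mathfrak C(\sigma,\nu))\sim\tfrac12\sqrt{\sigma\nu R},\qquad
\mathrm{Fl}(\mathfrak C^W(\sigma,\nu))\sim\sqrt{\frac{\sigma\nu R}{2\pi}}.
$$

*Proof.* The upper bounds are Theorems 4.2 and 4.3. The lower bounds in part 1 are Theorem 3.3 and Proposition 3.2 with $a=a_0$, and they are trivial for $\sigma=0$. Those in part 2 are Proposition 3.2, where $a_1\sim\sqrt{\sigma\nu R}$, and Theorem 3.4, where $\mathbb E[Z]_+=1/\sqrt{2\pi}$. ∎

After a translation, Aggarwal's class $\mathfrak C_\sigma$ has $d=1$, $R=\frac12$, $G=1$, and $|\gamma_t|\le1$. For a violation metric $V$, define
$$
\mathfrak M_T^\nu(V)=\inf_{\text{learners}}\ \sup_{I,U}\ \max\{\mathbb E_I\mathrm{Reg}_T(U),\ \mathbb E_IV_T\},
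$$
where $I$ ranges over the instances of that class that satisfy (2). His minimax value is $\mathfrak M_T^1(V)$.

**Corollary 4.5** (Uniform minimax orders). *For $T\ge2$ and $\sigma,\nu\in[0,1]$, with absolute constants,*
$$\mathfrak M_T^\nu(\mathrm{ICV})=\Theta\big((\sigma+\sqrt{\sigma\nu})\,T+\sqrt{T\log T}\big),$$
*while $\mathfrak M_T^\nu(\mathrm{WCV})$ and $\mathfrak M_T^\nu(\mathrm{CCV})$ are $\Theta(\sqrt{T\log T})$. As $\sigma\to0$, the upper and lower limits in $T$ of $\mathfrak M_T^\nu(\mathrm{ICV})/T$ are both asymptotic to $\sqrt{\sigma/8}$ for $\nu=1$, and to $\sigma/2$ for $\nu=0$.*

*Proof.* Theorems 2.1 and 4.2 give the upper bounds. Since $T^{3/4}\ge\sqrt{T\log T}$, Proposition 3.6 bounds all three values below by $\frac1{12}\sqrt{T\log T}$.

For $\sigma>0$, take $a=\min\{\frac14,\max\{a_0,a_1\}\}$ in (4). The instances then have $|\gamma_t|\le1$, and
$$\mathfrak M_T^\nu(\mathrm{ICV})\ge\frac{aT}{2+4a}.$$
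Here $a_0\ge\sigma/2$ and $a_1^2\ge\sigma\nu/5$, so $a\ge(\sigma+\sqrt{\sigma\nu})/8$. As $\sigma\to0$, we have $a\sim\sqrt{\sigma/2}$ for $\nu=1$ and $a=\sigma$ for $\nu=0$. Both match Theorem 4.2. ∎

Call an adversary *non-anticipating* if, in each round, it fixes $\ell_t$, $\gamma_t$, and the law of the feedback at every action before the learner's fresh randomization.

**Proposition 4.6** (Exploration in fixed dimension). *Fix $\mathcal K$, $G$, and $\sigma$. Against non-anticipating adversaries satisfying (1), some learner has expected regret at most $o(T)$ and $\mathbb E\,\mathrm{ICV}_T\le\sigma T/2+o(T)$.*

The proof is in Appendix B.3. In fixed dimension, then, a floor of order $\sqrt\sigma$ needs both freedoms that the model grants: dependent errors and an adversary who sees the action. Proposition 3.5 limits what exploration can achieve when the dimension grows with $T$.

## 5 Conclusion

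Dependence between the value and gradient errors leaves the order of budget violation unchanged, but raises the floor of hard violation from order $\sigma$ to order $\sqrt\sigma$. For small $\sigma$, knowing a symmetric noise law reduces the floor only by the factor $\sqrt{2/\pi}$, whereas making the two errors independent restores order $\sigma$. We have not determined the exact floor outside the ranges of Corollary 4.4, or its asymptotics for asymmetric known laws.

## References

- V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- H. Balasundaram, K. K. Mahendran, and R. Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.
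- A. D. Barbour. Stein's method for diffusion approximations. *Probability Theory and Related Fields*, 84, 1990.
- M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR*, 13, 2012.
- N. Metropolis, A. Rosenbluth, M. Rosenbluth, A. Teller, and E. Teller. Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 21, 1953.
- H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.
- C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Sixth Berkeley Symposium*, 1972.
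- R. Sutton and A. Barto. *Reinforcement Learning: An Introduction*, second edition. MIT Press, 2018.
- M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161, 2017.
- S. Yang, W. You, Z. Zhang, and E. X. Fang. Stochastic compositional optimization with compositional constraints. arXiv:2209.04086, 2022.
- K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
- Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.

## Appendix A. Proofs of the results in Section 3

### A.1 Proof of Lemma 3.1

On round $t$ of instance $I_j$, draw a fresh pair $(v,q)$ from $P_j$ and set
$$
\gamma_t(x)=v+\langle q,x-x_t\rangle-g\|x_t\|,\qquad\ell_t(x)=G\langle n_t,x\rangle.
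$$
Here $n_t=x_t/\|x_t\|$, with $n_t=0$ if $x_t=0$. Then draw $(\tilde v,\tilde q)$ from its conditional law under $P_j$, and report
$$\tilde p_t=Gn_t,\qquad\tilde q_t=\tilde q,\qquad\tilde v_t=\tilde v-g\|x_t\|.$$
After the first round with $(\tilde v,\tilde q)\notin\mathcal E$, all functions and all feedback are zero. Let $\chi_t$ indicate that no such round precedes round $t$. In $I_0$, $\chi_t=1$ almost surely.

Conditions (1) and (2) are inherited from $P_j$, and the bound on $|\gamma_t|$ is immediate. If $P_j$ admits $u'$, then
$$\gamma_t(u')=\big(v+\langle q,u'\rangle\big)-\big(\langle q,x_t\rangle+g\|x_t\|\big)\le0.$$
So $u$, $-u$, and $u_0$ are comparators in their respective instances.

On $\{\chi_t=1\}$, induction shows that $x_t$ is a function of the learner's random seed and the earlier draws of $(\tilde v,\tilde q)$. This function is the same in all three instances. Those draws are i.i.d. with law $P_j^{\rm vis}$ and independent of the seed. Hence, for bounded measurable $\psi$,
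$$\mathbb E_{I_\pm}[\chi_t\psi(x_t)]=(1-\tau)^{t-1}\mathbb E_{I_0}\psi(x_t).$$

In $I_\pm$ we have $\mathrm{Reg}_T(\pm u)=G\sum_t\chi_t(\|x_t\|\mp\langle n_t,u\rangle)$. Averaging the two expected regrets cancels the terms that contain $u$, and gives
$$\mathcal R_T\ge G(1-\tau)^T\sum_{t=1}^T\mathbb E_{I_0}\|x_t\|.$$
In $I_0$ we have $v_t=v-g\|x_t\|$, so $f(v_t)\ge f(v)-g\|x_t\|$. Summing and taking expectations proves (3). ∎

### A.2 Proof of Proposition 3.2

Let $S$ be a uniform sign.

*Case $a\le a_1$.* Put $\rho=\sigma^2/(\sigma^2+a^2)$. Under $P_\pm$, let $v=aS$ and $q=\mp(a/R)Se_1$, so that $P_\pm$ admits $\pm Re_1$. Independently of $S$, let
$$
(\tilde v,\tilde q)=
\begin{cases}
(0,\ q/\rho)&\text{with probability }\rho,\\
(v/(1-\rho),\ 0)&\text{with probability }1-\rho.
\end{cases}
$$
Both estimates are unbiased. Conditionally on $S$,
$$
\mathbb E(\tilde v-v)^2=\frac{a^2\rho}{1-\rho}=\sigma^2,\qquad
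\mathbb E\|\tilde q-q\|^2=\frac{a^4}{\sigma^2R^2},\qquad
\mathbb E\|\tilde q\|^2=\frac{a^2(a^2+\sigma^2)}{\sigma^2R^2}.
$$
Because $a\le a_1$, the last two quantities are at most $\nu^2$ and $G^2$. The visible parts agree since $S$ is symmetric. Take $P_0=P_+$.

*Case $a\le a_0$.* In all three laws let $\tilde q=q=-(a/R)e_1$ and $\tilde v=aS$. Under $P_+=P_-$ let $v=0$; this law admits $u=0$. Under $P_0$ let $v=aS$; this law admits $Re_1$. These are round laws because $a\le\sigma$ and $a\le GR$.

In both cases $g=a/R$ and $\mathbb E_{P_0}[v]_+=a/2$. Lemma 3.1 gives (4) and $|\gamma_t|\le4a$. ∎

### A.3 Proof of Theorem 3.3

Put $a=\sqrt{\sigma\nu R}$, $b=\sqrt{\sigma^2+a^2}$, and $r=a/b<1$. Let $S,S'$ be independent uniform signs. Using an independent coin, set
$$
(Y,\Xi)=
\begin{cases}
(bS,\ 0)&\text{with probability }r,\\
(bS',\ aS/(1-r))&\text{with probability }1-r.
\end{cases}
$$
Unconditionally, $Y$ is uniform on $\{\pm b\}$, $\Xi$ is symmetric, and the two are independent. Conditionally on $S$,
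$$
\mathbb E[Y\mid S]=\mathbb E[\Xi\mid S]=aS,\qquad
\operatorname{Var}(Y\mid S)=\sigma^2,\qquad
\operatorname{Cov}(Y,\Xi\mid S)=-a^2.\tag{7}
$$
Let $\tilde v=Y$ in all three laws, and define
$$
\begin{aligned}
P_\pm:&\quad v=aS,&q&=(\mp aSe_1-be_2)/R,&\tilde q&=(\mp\Xi e_1-be_2)/R,\\
P_0:&\quad v=Y,&q&=-be_2/R,&\tilde q&=(\Xi e_1-be_2)/R.
\end{aligned}
$$
The visible parts coincide. The law $P_\pm$ admits $\pm Re_1$, and $P_0$ admits $Re_2$ because $Y\le b$.

It remains to check that these are round laws. Under $P_0$, the value is exact and the gradient error is centered and independent of it, so the left side of (2) is zero. Under $P_\pm$, unbiasedness and the value variance follow from (7). Since $Y$ takes two values, $\mathbb E[\Xi\mid S,Y]$ is affine in $Y$ for each $S$. By (7),
$$\mathbb E[\Xi-aS\mid S,Y]=-\frac{a^2}{\sigma^2}(Y-aS).$$
The left side of (2) is therefore $a^4/(\sigma^2R^2)=\nu^2$.

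Under each law, the conditional second moment of $R\tilde q$ is
$$
\frac{a^2}{1-r}+b^2=\frac{(1+r)a^2b^2}{\sigma^2}+b^2\le(\sigma+\nu R)(\sigma+2\nu R)\le G^2R^2.
$$
Apply Lemma 3.1 with $g=G$ and $\mathbb E_{P_0}[v]_+=b/2$. ∎

### A.4 Proof of Theorem 3.4

Let $\eta=\sigma/a$. Then $\nu R=a/\eta$, and $\eta\to0$ as $\sigma\to0$. By dominated convergence,
$$
\omega(\eta):=\mathbb E\big[W^2\min\{1,\eta|W|\}\big]\longrightarrow0.\tag{8}
$$
Fix $m\ge1$ and $\delta>0$. Let $\phi$ be the standard normal density, and set
$$\mathcal I=[-m-1,m],\qquad A_0=\phi-\phi(m+1),\qquad A=A_0\mathbf 1_{\mathcal I}.$$
Then $0\le A\le\phi$.

Let $X$ have density proportional to $\phi\mathbf 1_{\mathcal I}$ and be independent of $W$. Given $(X,W)$, let $B\in\{0,1\}$ equal $1$ with probability
$$\min\{A(X),A(X+2\eta W)\}/\phi(X).$$
Put $\Xi=-WB$ and $\mu(z)=\mathbb E[\Xi\mid X=z]$. Define $P_\pm$ by
$$
v=a(X-\delta),\qquad\tilde v=v+\sigma W,\qquad q=\mp\nu\mu(X)e_1,\qquad\tilde q=\mp\nu\,\Xi\,e_1.
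$$
Since $\mathbb E[\|\tilde q\|^2\mid X]\le\nu^2\le G^2$, these are round laws. Their value error is $\sigma W$, independent of $(v,q)$.

*The visible parts agree.* Let $\mathsf m$ be the product of Lebesgue measure and the law of $W$. On $\{B=1\}$, the pair $(X,W)$ has $\mathsf m$-density proportional to $\min\{A(z),A(z+2\eta w)\}$. The involution $(z,w)\mapsto(z+2\eta w,-w)$ preserves $\mathsf m$, because $W$ is symmetric. It also preserves this density and the reading $a(z+\eta w-\delta)$, and it reverses the sign of $\Xi$. On $\{B=0\}$ we have $\Xi=0$. Hence $(\tilde v,\Xi)$ and $(\tilde v,-\Xi)$ have the same law.

*For small $\sigma$, $P_\pm$ admits $\pm Re_1$.* Since $\nu R=a/\eta$, we must show that $\mu(z)/\eta\ge z-\delta$ on $\mathcal I$. Fix $z\in\mathcal I$ and write $z'=z+2\eta W$. From $\mathbb EW=0$ and $\min\{s,t\}=s-[s-t]_+$,
$$\mu(z)\phi(z)=\mathbb E\big[W\,[A(z)-A(z')]_+\big].$$
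If $W<0$, then $A(z')\ge A_0(z')$. If $0\le2\eta W\le1$, then $z'\in[-m-1,m+1]$ and $A(z')\le A_0(z')$. In both cases,
$$W[A(z)-A(z')]_+\ge W[\phi(z)-\phi(z')]_+.$$
If $2\eta W>1$, the left side is nonnegative and the right side is at most $2\eta W^2$, since $|\phi'|\le1$. Therefore
$$
\frac{\mu(z)\phi(z)}\eta\ge\frac1\eta\,\mathbb E\big[W[\phi(z)-\phi(z')]_+\big]-4\omega(\eta).\tag{9}
$$

Next, $\phi'(z)=-z\phi(z)$ and $|\phi'|,|\phi''|\le1$ give
$$\big|\phi(z)-\phi(z')-2\eta Wz\phi(z)\big|\le4\eta|W|\min\{1,\eta|W|\}.$$
Symmetry and $\mathbb EW^2=1$ give $\mathbb E\big[W[2Wz\phi(z)]_+\big]=z\phi(z)$ for either sign of $z$. Substituting into (9),
$$\frac{\mu(z)}\eta\ge z-\frac{8\omega(\eta)}{\phi(m+1)}\qquad(z\in\mathcal I).$$
By (8), the right side is at least $z-\delta$ for all sufficiently small $\sigma$.

*The bound on the floor.* For such $\sigma$, Lemma 3.1 with $P_0=P_+$ gives
$$\mathrm{Fl}(\mathfrak C^W(\sigma,\nu);f_a)\ge a\,\mathbb Ef(X-\delta).$$
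Divide by $a$ and let $\sigma\to0$, then $m\to\infty$ and $\delta\to0$. This proves the first claim.

Now let $W$ be Gaussian and let $\sigma>0$ be arbitrary. Take $m=1$ and $\delta=\frac12$, and carry out the construction at a sufficiently small level $\sigma'\le\sigma$. Add an independent $N(0,\sigma^2-\sigma'^2)$ variable to $\tilde v$. The visible parts still agree, and (2) still holds because $\mathbb E[\|\tilde q\|^2\mid X]\le\nu^2$. Since $\mathbb E[X-\frac12]_+>0$, the floor is positive. ∎

### A.5 Proof of Proposition 3.5

*The instances.* Put $a^2=\sigma\nu/132$. For $\theta\in\{\pm d^{-1/2}\}^d$ and i.i.d. $A_t\sim N(0,a^2)$, let
$$\gamma_t(x)=A_t(1-\langle\theta,x\rangle).$$
The unit vector $\theta$ is always feasible. Write $\lambda_t=1-\langle\theta,x_t\rangle\in[0,2]$ and $\kappa_t=a^2\lambda_t/\sigma^2$. With independent $\varepsilon_t\sim N(0,\sigma^2)$, report
$$\tilde v_t=A_t\lambda_t+\varepsilon_t,\qquad\tilde q_t=-(A_t-\kappa_t\varepsilon_t)\theta+N_t.$$
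Here $N_t$ is a fresh centered Gaussian vector with covariance $\frac1{2d}\mathrm{Id}-(a^2+\kappa_t^2\sigma^2)\theta\theta^\top$. This matrix is positive semidefinite, because $\sigma\le\nu$ and $d\le33\sqrt T$ give
$$a^2+\kappa_t^2\sigma^2\le a^2+\frac{4a^4}{\sigma^2}\le\frac{\nu^2}{66}\le\frac1{2d}.$$

The left side of (2) is $\kappa_t^2\sigma^2\le\nu^2$, and $\mathbb E_t\|\tilde q_t\|^2\le A_t^2+\frac12$. To obtain an instance with $G=1$, modify each round with $|A_t|>\frac12$ by setting $\gamma_t=0$, $\tilde q_t=0$, and $\tilde v_t=\varepsilon_t$. The probability that any round is modified is at most
$$2Te^{-1/(8a^2)}\le2Te^{-16\sqrt T}<0.01.$$

*The learner does not find $\theta$.* Consider the unmodified process, conditionally on the observed past and $x_t$. The pair $(\tilde v_t,\tilde q_t)$ is jointly Gaussian. Its two parts are uncorrelated because $a^2\lambda_t=\kappa_t\sigma^2$. Thus $\tilde q_t\sim N(0,\frac1{2d}\mathrm{Id})$, independently of $\tilde v_t\sim N(0,a^2\lambda_t^2+\sigma^2)$.

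Let $Q_\theta$ be the law of the transcript $\mathsf Y$, including the learner's seed, when $\lambda_t$ is replaced by $\max\{\lambda_t,\frac12\}$ in this last variance. Let $\Omega$ be the event that $\lambda_t<\frac12$ for some $t\le T$. The two processes agree until $\Omega$ occurs, so they give it the same probability.

For $\lambda,\lambda'\ge\frac12$, the inequality $s-1-\log s\le(s-1)^2/s$ gives
$$
\mathrm{KL}\big(N(0,a^2\lambda^2+\sigma^2)\,\big\|\,N(0,a^2\lambda'^2+\sigma^2)\big)
\le\frac{(\lambda^2-\lambda'^2)^2}{2\lambda^2\lambda'^2}\le8(\lambda-\lambda')^2.
$$
Let $\theta^i$ be $\theta$ with coordinate $i$ negated. This changes $\lambda_t$ by $2|x_{t,i}|/\sqrt d$. By the chain rule and $\|x_t\|\le1$,
$$\sum_{i=1}^d\mathrm{KL}(Q_\theta\|Q_{\theta^i})\le\frac{32T}d.$$

Now draw $\theta$ uniformly. Independence of its coordinates and convexity of relative entropy bound the mutual information:
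$$
\mathrm I(\theta;\mathsf Y)\le\sum_i\mathrm I(\theta_i;\mathsf Y\mid\theta_{-i})
\le\frac12\sum_i\mathbb E\,\mathrm{KL}(Q_\theta\|Q_{\theta^i})\le\frac{\sqrt T}2.
$$
Under the product of the marginals of $\theta$ and $\mathsf Y$, Hoeffding's inequality bounds the probability of $\Omega$ by $Te^{-d/8}\le e^{-3\sqrt T}$. Data processing applied to $\mathbf 1_\Omega$ then gives
$$\Pr(\Omega)\le\frac{\sqrt T/2+\log2}{3\sqrt T}\le0.4.$$

Hence, for some $\theta$, the modified instance has $\lambda_t\ge\frac12$ for all $t$ with probability at least $\frac12$. Since $A_t$ is independent of $x_t$,
$$
\mathbb E\,\mathrm{ICV}_T=\mathbb E\big[A_1\mathbf 1\{0<A_1\le\tfrac12\}\big]\sum_t\mathbb E\lambda_t
\ge\frac{a(1-e^{-16})}{\sqrt{2\pi}}\cdot\frac T4\ge\frac{\sqrt{\sigma\nu}\,T}{130}.\qquad∎
$$

### A.6 Proof of Proposition 3.6

Put $\tau=(\log T)/(8T)$ and $g=G\sqrt\tau/2$. In all three laws let $\tilde v=v=gR$.

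- Under $P_0$, let $\tilde q=q=-ge_1$.
- Under $P_+$, let $q=-ge_1$. With probability $1-\tau$ let $\tilde q=-ge_1$, and otherwise let $\tilde q$ be uniform on $\{0,-2ge_1\}$.
- Under $P_-$, let $q=ge_1$. With probability $1-\tau$ let $\tilde q=-ge_1$, and otherwise let $\tilde q=(2/\tau-1)ge_1$.

The estimates are unbiased. Their second moments are $g^2$, $(1+\tau)g^2$, and $(4/\tau-3)g^2$, each at most $G^2$. The value error is zero, so (2) holds with $\nu=0$. The laws $P_0$ and $P_+$ admit $Re_1$, and $P_-$ admits $-Re_1$.

Apply Lemma 3.1 with $\mathcal E=\{\tilde q=-ge_1\}$ and $f(y)=y$. Since $(1-\tau)^T\ge e^{-2\tau T}=T^{-1/4}$,
$$
\mathbb E_{I_0}\mathrm{CCV}_T\ge gRT-\frac{g\,T^{1/4}\mathcal R_T}G\ge\frac{gRT}2\ge\frac{GR}{12}\sqrt{T\log T}.
$$
Finally, $|\gamma_t|\le4gR\le GR$. ∎

## Appendix B. Proofs of the results in Section 4

### B.1 Proof of Lemma 4.1

Define the affine, $\mathcal F_t$-measurable surrogate
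$$\hat\gamma_t(x)=\mathbb E_t\hat v_t+\langle\mathbb E_t\hat q_t,\,x-x_t\rangle.$$
It depends on $x_t$, which Theorem 2.1 permits. By construction, $\hat v_t$ and $\hat q_t$ are unbiased for its value and gradient at $x_t$. Minkowski's inequality gives $\mathbb E_t\|\hat q_t\|^2\le(G+\bar k/R)^2$, so $\hat\gamma_t$ is also $(G+\bar k/R)$-Lipschitz. Since $F$ is $1$-Lipschitz, the conditional variance of $\hat v_t$ is at most $\mathbb E_t(F(\tilde v_t)-F(v_t))^2\le\sigma^2$.

We show that every comparator $U$ is feasible for the surrogate. Put $h_t=\mathbb E_tH(\tilde v_t)\ge0$ and $k_t=\mathbb E_tk(\tilde v_t)\ge0$. Because $\mathbb E_t\xi_t=0$,
$$
\mathbb E_t\hat q_t=h_tq_t+\beta_t+\frac{k_tx_t}{R^2},\qquad
\beta_t=\mathbb E_t\big[\big(H(\tilde v_t)-H(v_t)\big)\,\mathbb E[\xi_t\mid\mathcal F_t,\varepsilon_t]\big].
$$
Cauchy–Schwarz, (2), and (5) give $\|\beta_t\|\le k_t/R$.

For any $x$ and any $u$ with $\|u\|\le R$,
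$$\|x-u\|^2=2\langle x,x-u\rangle+\|u\|^2-\|x\|^2\le2\langle x,x-u\rangle+R^2.$$
Consequently
$$
\|x-u\|\le\frac R2+\frac{\|x-u\|^2}{2R}\le R+\frac{\langle x,x-u\rangle}R.\tag{10}
$$
Convexity and $\gamma_t(U)\le0$ give $\langle q_t,x_t-U\rangle\ge v_t$. Using (10) and then (6),
$$
\begin{aligned}
\langle\mathbb E_t\hat q_t,x_t-U\rangle
&\ge h_tv_t-\frac{k_t}R\Big(\|x_t-U\|-\frac{\langle x_t,x_t-U\rangle}R\Big)\\
&\ge h_tv_t-k_t\ \ge\ \mathbb E_tF(\tilde v_t)-c=\mathbb E_t\hat v_t.
\end{aligned}
$$
Thus $\hat\gamma_t(U)\le0$. No conditional expectation is applied to $U$ in this argument, so $U$ may be chosen in hindsight.

Theorem 2.1 now bounds the regret and the budget violation of the surrogate. Jensen's inequality gives $\hat\gamma_t(x_t)\ge F(v_t)-c$, which completes the proof. ∎

### B.2 Proof of Theorem 4.3

Fix $\delta>0$ and let $\bar f(z)=\mathbb Ef(z+\delta Z)$. This is a penalty with $f\le\bar f\le f+\delta$ and with bounded second and third derivatives. Define
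$$h(z)=\int_0^1\mathbb E\,\bar f'\big(sz+\sqrt{1-s^2}\,Z\big)\,ds.$$
Then $0\le h\le1$. For some $M$ depending only on $\delta$, we also have $0\le h'\le M$ and $|h''|\le M$.

Write $Z_s=sz+\sqrt{1-s^2}\,Z$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\bar f(Z_s)=z\,\mathbb E\bar f'(Z_s)-s\,\mathbb E\bar f''(Z_s).$$
Integrating over $s\in(0,1)$ yields Stein's equation,
$$
zh(z)-h'(z)=\bar f(z)-\mathbb E\bar f(Z).\tag{11}
$$
With $\eta=\sigma/a$ and $\omega$ as in (8), put $\Delta=M(\eta+\sqrt{\omega(\eta)})$. Run Algorithm 1 with
$$
F=\bar f_a,\qquad H(y)=h(y/a),\qquad k(y)=a\big(h'(y/a)+\Delta\big),\qquad
c=a\big(\mathbb E\bar f(Z)+\eta+\Delta\big).
$$

Let $z=v/a$ and $\tilde z=z+\eta W$. The bounds on $h'$ and $h''$ give
$$
|h(\tilde z)-h(z)-\eta Wh'(z)|\le M\eta|W|\min\{1,\eta|W|\},\qquad
h'(z)\le\mathbb Eh'(\tilde z)+M\eta.
$$
By Minkowski's inequality,
$$\big(\mathbb E(h(\tilde z)-h(z))^2\big)^{1/2}\le\eta\big(\mathbb Eh'(\tilde z)+\Delta\big).$$
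Multiplying by $\nu R=a/\eta$ proves (5).

By (11) at $\tilde z$, the expression inside the expectation in (6) equals
$$
a\big(\bar f(\tilde z)-zh(\tilde z)+h'(\tilde z)+\Delta\big)=a\big(\mathbb E\bar f(Z)+\eta Wh(\tilde z)+\Delta\big).
$$
Its expectation is at most $c$, since $0\le h\le1$ and $\mathbb E|W|\le1$. This proves (6).

Lemma 4.1 and $f_a\le F$ now give
$$a^{-1}\,\mathrm{Fl}(\mathfrak C^W(\sigma,\nu);f_a)\le\mathbb Ef(Z)+\delta+\eta+\Delta.$$
Let $\sigma\to0$ and then $\delta\to0$. ∎

### B.3 Proof of Proposition 4.6

Fix $\delta\in(0,1)$ and a $\delta$-net $u_1,\dots,u_N\in\mathcal K$. Let $m_{t,i}$ be the conditional mean of $[\tilde v_t]_+$ if $u_i$ is played on round $t$. This quantity is fixed before the learner randomizes. Since $\mathbb E[\varepsilon]_+=\frac12\mathbb E|\varepsilon|\le\sigma/2$, Jensen's inequality and subadditivity give
$$
[\gamma_t(u_i)]_+\le m_{t,i}\le[\gamma_t(u_i)]_++\sigma/2.\tag{12}
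$$
Run LEDGER on the probability simplex in $\mathbb R^N$, with loss and constraint
$$
w\mapsto\ell_t\Big(\sum_iw_iu_i\Big),\qquad w\mapsto\langle m_t,w\rangle-\frac\sigma2-G\delta.
$$
By (12), the vertex corresponding to the net point nearest to a comparator $U$ is a comparator for this problem.

Given LEDGER's point $w_t$, play $\bar x_t=\sum_iw_{t,i}u_i$ with probability $1-\delta$. Otherwise explore by playing a uniformly chosen $u_i$. Use the following estimates.

- The loss gradient is estimated by $(\langle\tilde p_t,u_i\rangle)_{i\le N}/(1-\delta)$ on ordinary rounds and by $0$ on exploration rounds.
- The vector $m_t$ is estimated by $\hat m_t=(N/\delta)[\tilde v_t]_+e_i$ when $u_i$ is explored and by $\hat m_t=0$ on ordinary rounds.
- The constraint value is estimated by $\langle\hat m_t,w_t\rangle-\sigma/2-G\delta$.

All three are unbiased. The existence of a comparator implies $\gamma_t\le2GR$ on $\mathcal K$, so their second moments are bounded independently of $T$. Theorem 2.1 therefore applies, with a constant $C_\delta$.

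Convexity and (12) give $[\gamma_t(\bar x_t)]_+\le\langle m_t,w_t\rangle$. Each exploration round adds at most $2GR$ to the regret and to the violation. Replacing $U$ by its nearest net point changes each loss by at most $G\delta$. Hence
$$\mathbb E\,\mathrm{Reg}_T(U)\le(G+2GR)\delta T+C_\delta\sqrt T,$$
$$\mathbb E\,\mathrm{ICV}_T\le\frac{\sigma T}2+(G+2GR)\delta T+C_\delta\sqrt{T\log(eT)}.$$
Letting $\delta$ tend to zero sufficiently slowly with $T$ proves the claim. ∎
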